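# The Cost of Grounding Many Actions: Tight Bounds for Interaction-Grounded Learning with Action-Inclusive Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In Interaction-Grounded Learning (IGL) with action-inclusive feedback, each of $K$ actions may encode the latent reward in its own way. The known guarantee spends about $\kappa K/\varepsilon^2$ rounds learning these encodings, where $\kappa$ is the cost of decoding one action coarsely. We show that the optimal number of rounds for selecting an $\varepsilon$-optimal policy from a class $\Pi$ is
$$\frac{S}{\varepsilon^2}+\kappa\min\Big\{\frac K\varepsilon,\ \frac{\sqrt{KS}}{\varepsilon},\ \frac S{\varepsilon^2}\Big\},\qquad S=C\log|\Pi|,$$
where $C$ bounds the number of actions that $\Pi$ proposes in one context. Our upper and lower bounds match up to a factor $O(\log C)$. In particular, the dependence on $K$ can be removed, although no fixed behavior policy can remove it. With two policies and sufficiently many actions, the minimax regret is $\Theta(\kappa^{1/3}T^{2/3})$, whereas feedback that excludes the action allows $\sqrt T$ regret.

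## 1 Introduction

An assistant that displays an item to a user rarely receives a numerical reward. It observes a reaction, such as a gaze pattern or a neural signal, which reflects both the item and the user's opinion of it. Interaction-Grounded Learning (Xie et al., 2021) models learning from such reactions. Xie et al. (2022) showed that learning is possible even when the feedback depends arbitrarily on the action. Their algorithm, AI-IGL, fits one reward decoder per action and passes the decoded rewards to a contextual bandit oracle.

Their guarantee is cubic in the number of actions $K$. Two factors of $K$ measure how weak the signal is when rewards are rare, and we absorb these into a per-action cost $\kappa$. The third comes from grounding every action separately. This factor has no counterpart when rewards are observed: two policies can then be compared in $O(1/\varepsilon^2)$ rounds, however large the action set. Yet the decoder of one action says nothing about the decoder of another. We therefore ask:

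> *If every action has its own encoding of the reward, must the learner pay to ground every action?*

It need not, and the optimal cost of grounding has three regimes.

| Number of actions | Cost of grounding | Method |
|---|---|---|
| $K\le S$ | $\kappa K/\varepsilon$ | Decode every action accurately |
| $S<K<S/\varepsilon^2$ | $\kappa\sqrt{KS}/\varepsilon$ | Decode every action coarsely and audit a sample of rounds |
| $K\ge S/\varepsilon^2$ | $\kappa S/\varepsilon^2$ | Only audit |

An *audit* replays the action of a given round on new contexts. With $O(\kappa)$ replays in expectation, it returns an exactly unbiased estimate of that round's latent reward, with constant variance. Our main results are lower bounds showing that each row of the table is tight, that batch data cannot reach the last row, and that action-inclusive feedback changes the regret exponent.

Later work on IGL studies information-based objectives (Hu et al., 2024) and personalized feedback, which depends on the context instead of the action (Maghakian et al., 2023; Zhang et al., 2024, 2026). To our knowledge, Xie et al. (2022) remains the closest work and gives the best published guarantee for action-inclusive feedback.

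Section 2 fixes the model. Section 3 constructs the audit, and Section 4 builds a learning algorithm from it. Section 5 gives the lower bounds, and Section 6 discusses their scope. Complete proofs are in Appendix A.

## 2 Background

**Action-inclusive IGL.** In each round the learner sees an independent context $x\sim d_0$ and chooses one of $K$ actions $a$. A hidden reward $r\sim\mathrm{Bernoulli}(R(x,a))$ is drawn, and the learner sees only a feedback $y$. A policy $\pi$ has value $V(\pi)=\mathbb E_{d_0\times\pi}[r]$, and $\pi^\star$ is the best policy in a finite class $\Pi$ with $|\Pi|\ge2$.

A learner is *$\varepsilon$-optimal* if its output satisfies $\mathbb E[V(\pi^\star)-V(\hat\pi)]\le\varepsilon$. It is *proper* if $\hat\pi\in\Pi$. Its *regret* over $T$ rounds is $TV(\pi^\star)-\mathbb E\sum_{t\le T}r_t$.

The learner is given finite classes $\mathcal F$ and $\Psi$ of $[0,1]$-valued functions $f(x,a)$ and $\psi(y,a)$, with $1-\Psi\subseteq\Psi$.

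**Assumption 1 (Context conditional independence).** Given $(x,a,r)$, the feedback has a law $Q_{a,r}$ that does not depend on $x$.

**Assumption 2 (Separability).** For each $a$, some $\psi_a^\star\in\Psi$ satisfies $\psi^\star_a(y,a)=r$ almost surely, and some $f\in\mathcal F$ satisfies $|\mathrm{Cov}_{d_0}(f(x,a),R(x,a))|\ge\gamma>0$.

**Assumption 3 (Baseline policies).** For each $a$, a known policy plays $a$ with probability $w_a(x)$, where $\mathbb E\,w_a\ge c_m>0$ and $\mathbb E[w_a(x)R(x,a)]\le(\frac12-\eta)\mathbb E\,w_a$ with $\eta>0$.

These follow Xie et al. (2022), with one change. They state separability through the gap $\Delta_{\mathcal F}$ between the means of $f$ given $r=1$ and given $r=0$. The covariance equals this gap times $\rho_a(1-\rho_a)$, where $\rho_a=\mathbb E\,R(x,a)$, and their proof takes $\rho_a(1-\rho_a)=(K-1)/K^2$. With $\gamma=\Delta_{\mathcal F}(K-1)/K^2$, the factor $K^3/(\Delta_{\mathcal F}^2\varepsilon^2)$ in their sample complexity is of order $K/(\gamma^2\varepsilon^2)$. Remark 1 in the appendix shows why $\Delta_{\mathcal F}$ cannot replace $\gamma$ in our bounds.

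**Complexity parameters.** We say that $\Pi$ has *width* $C$, for an integer $C\ge2$, if $\sum_a\max_{\pi\in\Pi}\pi(a|x)\le C$ for every $x$. One can always take $C=\min\{K,|\Pi|\}$. Define
$$S=C\log|\Pi|,\qquad d=\log(C|\mathcal F||\Psi|),\qquad \kappa=\frac{d}{\eta^2\min\{\gamma,c_m\}^2},$$
$$G(\varepsilon)=\min\Big\{\frac K\varepsilon,\ \frac{\sqrt{KS}}\varepsilon,\ \frac S{\varepsilon^2}\Big\}.$$
Upper bounds may be used in place of $S$ and $d$. The symbols $O$, $\lesssim$ and $\asymp$ hide only universal constants.

**Example 1 (Comparing two policies).** Let $|\Pi|=2$ and $K=1/\varepsilon$. The bound of Xie et al. (2022) charges $\kappa/\varepsilon^3$ rounds for grounding. The optimal charge is $\kappa/\varepsilon^{3/2}$, and it stays $O(\kappa/\varepsilon^2)$ as $K$ grows.

## 3 A Replay Perspective for Estimating Latent Reward

Fix an action $a$ and omit it from the arguments of functions. A *replay* is a round in which $a$ is played regardless of the context. Unless stated otherwise, moments in this section refer to a replay.

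For a function $g(y)$, let $g_r$ be its mean under $Q_{a,r}$, and let $\|g\|=|g|_0+|g|_1$. For a $[0,1]$-valued decoder, let $\mathrm{err}(\psi)=\psi_0+1-\psi_1$. With $c_f=\mathrm{Cov}(f(x),r)$, Assumption 1 gives
$$\mathrm{Cov}(f,g)=c_f(g_1-g_0),\qquad g_r-\mathbb Eg=(r-\rho_a)(g_1-g_0).\tag{1}$$

### 3.1 Decoding One Action

A *pilot* of size $n$ takes $n$ replays. It returns a pair $(f,\varphi)\in\mathcal F\times\Psi$ of largest empirical covariance, together with that covariance $\hat c$. This is the contrastive step of Xie et al. (2022).

The procedure $\mathrm{Decode}(a,p)$, for $p\in(0,1]$, uses three batches of $n=\lceil c_1\kappa/p\rceil$ replays, where $c_1$ is a large universal constant.

1. Run a pilot to obtain $(f,\varphi)$.
2. On the second batch, compute the mean $\bar f$ of $f$. Set $\varsigma=1$ if the mean of $w_a(x)(\varphi(y)-\frac12)$ is at most zero, and $\varsigma=-1$ otherwise.
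3. Return a $\psi\in\Psi$ that maximizes $\sum\varsigma\,(f(x)-\bar f)\,\psi(y)$ over the third batch.

Step 2 is the symmetry breaking of Xie et al. (2022). Step 3 uses the context as a noisy label for the feedback, an idea from co-training (Blum and Mitchell, 1998), and its analysis follows Angluin and Laird (1988).

**Lemma 1.** The output $\hat\psi$ of $\mathrm{Decode}(a,p)$ satisfies $\Pr(\mathrm{err}(\hat\psi)>tp)\le e^{-dt}$ for all $t\ge1$.

### 3.2 Removing the Bias

Decoding an action to accuracy $\varepsilon$ is wasteful if the decoder is used only once. Instead, we write $r$ as a telescoping sum of increasingly accurate decoders and sample one term. This is randomized multilevel Monte Carlo (Giles, 2008; McLeish, 2011; Rhee and Glynn, 2015).

A direct application fails. The difference $D$ of two decoders of accuracy about $p$ costs $\kappa/p$ and can have second moment of order $p$. No distribution over levels makes both resulting series converge. We reduce the second moment to $p^2$ through a consequence of (1):
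$$\mathrm{Cov}(f,\varphi)\,(D_r-\mathbb ED)=\mathrm{Cov}(f,D)\,(\varphi_r-\mathbb E\varphi).\tag{2}$$
This is a form of Spearman's (1927) tetrad identity. It holds for every $(f,\varphi)$, so it yields a control variate of mean zero even when the pilot is wrong.

The procedure $\mathrm{Smooth}(a,D,p)$ uses three independent batches, with $n=\lceil\kappa/p\rceil$.

1. Run a pilot of size $n$ to obtain $(f,\varphi,\hat c)$, and set $U=1/\max\{\hat c,\gamma\}$.
2. From $n$ pairs of replays $(x_i,y_i),(x_i',y_i')$, compute $\hat c_g=\frac1n\sum_i(f(x_i)-f(x_i'))g(y_i)$ for $g\in\{\varphi,D\}$.
3. From $n$ more replays, compute the means $\bar\varphi$ and $\bar D$.

It returns the function
$$\tilde D(y)=D(y)-U\big[\hat c_\varphi\,(D(y)-\bar D)-\hat c_D\,(\varphi(y)-\bar\varphi)\big].$$

**Lemma 2.** Fix a $[-1,1]$-valued $D$ and $r\in\{0,1\}$, and let $y\sim Q_{a,r}$ be independent of the replays. Then $\mathbb E\tilde D(y)=D_r$ and $\mathbb E\tilde D(y)^2\lesssim\|D\|^2+p^2$.

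Given a decoder $\psi$ and an observed feedback $y$, the procedure $\mathrm{Audit}(a,y,\psi,p)$ works as follows. Write $p_\ell=2^{-\ell}p$.

1. Draw $\ell\ge1$ with probability $q_\ell=2\cdot3^{-\ell}$.
2. Compute $\psi^{(\ell)}=\mathrm{Decode}(a,p_\ell)$. If $\ell\ge2$, also compute $\psi^{(\ell-1)}=\mathrm{Decode}(a,p_{\ell-1})$. Set $\psi^{(0)}=\psi$.
3. Compute $\tilde D=\mathrm{Smooth}(a,\psi^{(\ell)}-\psi^{(\ell-1)},p_\ell)$ and return $\xi=\tilde D(y)/q_\ell$.

**Proposition 1.** Fix a $[0,1]$-valued $\psi$ and $r\in\{0,1\}$, and let $y\sim Q_{a,r}$. The audit uses $O(\kappa/p)$ replays in expectation, and
$$\mathbb E\,\xi=r-\psi_r,\qquad \mathbb E\,\xi^2\lesssim p^2+\mathrm{err}(\psi)^2.$$

With $\psi\equiv0$ and $p=1$, this is an unbiased estimate of the latent reward itself.

## 4 Main Algorithm

The algorithm learns from cheap decoders and uses audits to estimate the bias they cause for each policy. Correcting a proxy by sampled residuals is familiar from doubly robust estimation (Dudík et al., 2011) and prediction-powered inference (Angelopoulos et al., 2023). Here no true reward is ever seen, and audits supply the residuals.

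Let $\mu(a|x)\propto\max_{\pi\in\Pi}\pi(a|x)$, so that $\pi\le C\mu$ for all $\pi\in\Pi$.

**Algorithm 1 (Audited IGL).** The inputs are $\varepsilon\in(0,1]$ and $T$.

1. *Decode.* If $K\ge S/\varepsilon^2$, set $p=1$ and $\psi^a\equiv0$ for all $a$. Otherwise set $p=\varepsilon\max\{1,\sqrt{K/S}\}$ and $\psi^a=\mathrm{Decode}(a,p)$ for all $a$.
2. *Audit.* If $K\le S$, set $\hat b\equiv0$. Otherwise collect $B=2\lceil\log_2|\Pi|\rceil+1$ groups of $\lceil Cp^2/\varepsilon^2\rceil$ audited rounds. In each such round, play $a\sim\mu(\cdot|x)$ and then compute $\xi=\mathrm{Audit}(a,y,\psi^a,p)$. Let $\hat b(\pi)$ be the median of the group means of $\frac{\pi(a|x)}{\mu(a|x)}\xi$, clipped to $[-1,1]$.
3. *Learn.* For $T$ rounds, run exponential weights on $\Pi$ with rate $\lambda=\sqrt{\log|\Pi|/(CT)}$. With current distribution $W_t$, play $a_t\sim P_t=\sum_\pi W_t(\pi)\pi(\cdot|x_t)$ and use the losses
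$$L_t(\pi)=\frac{\pi(a_t|x_t)}{P_t(a_t)}\big(1-\psi^{a_t}(y_t)\big)+1-\hat b(\pi).$$
4. Output $\hat\pi\sim\frac1T\sum_tW_t$.

Step 3 is EXP4 (Auer et al., 2002) with an offset for each policy. Its dependence on width is due to McMahan and Streeter (2009).

**Theoretical guarantees.**

**Theorem 1.** Under Assumptions 1–3, Steps 1 and 2 use $O(\kappa G(\varepsilon))$ rounds in expectation, and Step 3 has regret $O(\sqrt{ST}+\varepsilon T)$. Consequently:

(a) A proper learner is $\varepsilon$-optimal using $O(S/\varepsilon^2+\kappa G(\varepsilon))$ rounds in expectation.

(b) Over $T$ rounds in total, a learner has regret
$$O\Big(\sqrt{ST}+\min\big\{\sqrt{\kappa KT},\ (KS)^{1/4}\sqrt{\kappa T},\ (\kappa S)^{1/3}T^{2/3}\big\}\Big).$$

*Proof sketch.* Decoding all actions costs $\kappa K/p$. The residuals then have second moment of order $p^2$, so $Sp^2/\varepsilon^2$ audits suffice, at total cost $\kappa Sp/\varepsilon^2$. The choice of $p$ balances these two costs. See Appendix A.2.

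## 5 Lower Bounds

Fix integers $C\ge2$ and $H\ge1$, and put $S=CH\log C$. Let $\mathcal P$ be the set of problems that have:

- at most $K$ actions, width $C$, $|\Pi|\le C^H$ and $\log(C|\mathcal F||\Psi|)\le d$;
- Assumptions 1–3 with the given $\gamma$, with $\eta=1/8$, and with constant baselines $w_a\equiv1$.

Theorem 1 applies to $\mathcal P$ with $\kappa=64d/\gamma^2$. The bounds below are for the worst case over $\mathcal P$, and $c_0$ is a large universal constant.

### 5.1 All Three Regimes Are Necessary

**Theorem 2.** Suppose $\gamma,\varepsilon\le1/c_0$, $d\ge c_0\log C$ and $K\ge\max\{C,c_0\}$. Every proper $\varepsilon$-optimal learner, however adaptive, needs an expected number of rounds
$$n\gtrsim\frac1{\log C}\Big(\frac S{\varepsilon^2}+\kappa\,G(\varepsilon)\Big).$$

*Proof sketch.* Each action carries a hidden bit that raises its mean reward by about $p$. The bit says whether one of many rare feedback events also signals reward, and detecting it takes about $\kappa/p$ plays. Policies differ by about $\delta=\varepsilon/p$ in the frequency of these bits, so about $S/\delta^2$ bits must be read. The frequencies concentrate well enough only if $K\gtrsim S/\delta^2$. The smallest feasible $\delta$ gives the bound. See Appendix A.4.

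### 5.2 Arbitrary Learners, Regret and Batch Data

**Theorem 3.** Suppose $\gamma,\varepsilon\le1/c_0$ and $d\ge c_0\log(C/\gamma)$. The following hold for all learners, proper or not. They hold even when $\Pi$ contains a globally optimal policy and $R$ belongs to a known set of at most $(C+1)^H$ functions.

(a) If $K\ge c_0C(\kappa S/\varepsilon^2)^2$, an $\varepsilon$-optimal learner needs $\gtrsim\kappa S/(\varepsilon^2\log C)$ rounds in expectation.

(b) If $T\ge\kappa S$ and $K\ge c_0CT^2$, the regret is $\gtrsim(\kappa S/\log C)^{1/3}T^{2/3}$.

(c) If $K\ge c_0$, a $\frac1{100}$-optimal learner that uses $n$ independent rounds from a behavior policy fixed in advance needs $n\gtrsim\sqrt K$, even when $|\Pi|=2$.

*Proof sketch.* Each action is good only in contexts that are unlikely to recur. A single feedback from an action is uniformly distributed, whatever the reward. To interpret it, the learner must replay the action about $\kappa$ times in contexts where it is bad. See Appendix A.5.

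### 5.3 Comparison to Action-Exclusive Feedback

Suppose that $Q_{a,r}$ does not depend on $a$, as in Xie et al. (2021). One call to Decode then serves all actions. The proof of Theorem 1 gives $O(S/\varepsilon^2+\kappa/\varepsilon)$ rounds and regret $O(\sqrt{ST}+\sqrt{\kappa T})$, for every $K$.

Including the action in the feedback therefore has two unavoidable effects when $K$ is large. The complexities of policies and decoders multiply instead of adding, and the regret exponent rises from $1/2$ to $2/3$. The second effect resembles bandits with paid observations (Seldin et al., 2014), although here every feedback is free and only its interpretation has a cost.

## 6 Discussion

For bounded width and in the stated parameter ranges, Theorems 1 and 2 determine the sample complexity of proper learning up to constants, jointly in $K$, $\varepsilon$, $\gamma$, $d$ and $|\Pi|$. Theorem 3 does the same for arbitrary learners, and for regret, when $K$ is large. Removing the dependence on $K$ requires a change in data collection: the learner must deliberately repeat actions that it has already taken.

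Several questions remain open. Theorem 2 does not cover improper learners, which might do better at intermediate $K$, and we have not optimized the thresholds on $K$ in Theorem 3. The lower bounds hold $\eta$ and $c_m$ constant. They also use the freedom, present in Xie et al. (2022), for different actions to be decoded by different members of $\Psi$. Finally, we count interactions and make no claim about computation.

# Appendix

## A Detailed Proofs

### A.1 Decoding and Auditing

**Properties of the pilot.** Let $c^\star=\max_f|c_f|\ge\gamma$. By (1), and because $\psi_a^\star,1-\psi_a^\star\in\Psi$, the largest covariance over $\mathcal F\times\Psi$ is $c^\star$. Let $\zeta$ be the largest deviation of an empirical covariance from its population value. Then the pilot satisfies
$$|\hat c-c^\star|\le\zeta,\qquad c^\star-2\zeta\le\mathrm{Cov}(f,\varphi)\le c^\star.\tag{3}$$
Each empirical covariance is built from three means of $[0,1]$-valued variables, so Hoeffding's inequality gives
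$$\Pr(\zeta>t)\le6e^{d-2nt^2/9},\qquad\mathbb E\zeta^2\lesssim d/n.\tag{4}$$
Note that $d\ge\log4>1$ and $\eta\le1/2$.

**Proof of Lemma 1.** Suppose $\zeta\le\eta\gamma/4$. By (1) and (3), $c_f(\varphi_1-\varphi_0)\ge(1-\eta/2)c^\star$. Hence $|c_f|\ge3\gamma/4$ and $|\varphi_1-\varphi_0|\ge1-\eta/2$, and the two factors have the same sign.

If this sign is positive, then $\varphi_0\le\eta/2$, so $\mathbb E[\varphi(y)|x]\le R(x,a)+\eta/2$. Assumption 3 gives $\mathbb E[w_a(\varphi-\frac12)]\le-\eta c_m/2$. If the sign is negative, the same argument applies to $1-\varphi$. Thus $\varsigma=\mathrm{sign}(c_f)$ except with probability $e^{-n\eta^2c_m^2/2}$. Also $|\bar f-\mathbb Ef|\le\gamma/4$ except with probability $2e^{-n\gamma^2/8}$.

On these events, $u=\varsigma(f-\bar f)$ satisfies
$$|u|\le1,\qquad\mathbb E[ur]\ge\gamma/2,\qquad\mathbb E[u(1-r)]\le-\gamma/2.$$
For fixed $\psi$, let $Z=u(x)(\psi(y)-r)$. Then $|Z|\le1$, $\mathbb EZ^2\le\mathrm{err}(\psi)$, and
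$$\mathbb EZ=-\mathbb E[ur](1-\psi_1)+\mathbb E[u(1-r)]\psi_0\le-\tfrac\gamma2\,\mathrm{err}(\psi).$$
Using $e^z\le1+z+z^2$ for $|z|\le1$, we get $\mathbb Ee^{\gamma Z/4}\le e^{-\gamma^2\mathrm{err}(\psi)/16}$.

Step 3 selects $\psi$ only if it scores at least as well as $\psi_a^\star$, that is, only if $\sum_iZ_i\ge0$. By Markov's inequality, this has probability at most $e^{-n\gamma^2\mathrm{err}(\psi)/16}$. Altogether,
$$\Pr(\mathrm{err}(\hat\psi)>tp)\le e^{d-n\gamma^2tp/16}+6e^{d-n\eta^2\gamma^2/72}+e^{-n\eta^2c_m^2/2}+2e^{-n\gamma^2/8}.$$
Since $\mathrm{err}\le2$, we may assume $tp\le2$, so that $n\ge c_1\kappa/p\ge c_1\kappa t/2$. The sum is then at most $10e^{d-c_1dt/144}$, which is at most $e^{-dt}$ for large $c_1$. ∎

**Proof of Lemma 2.** Given the pilot, the second batch, the third batch and $y$ are independent. Each $\hat c_g$ has mean $\mathrm{Cov}(f,g)$ and variance at most $\mathbb Eg^2/n$. By (2), the bracket in the definition of $\tilde D$ has conditional mean zero. This proves $\mathbb E\tilde D(y)=D_r$.

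For the second moment, let $\beta=\|D\|$ and write
$$\tilde D(y)=\bar D+(1-U\hat c_\varphi)(D(y)-\bar D)+U\hat c_D(\varphi(y)-\bar\varphi).$$
Under either $Q_{a,r}$, and hence also under a replay, $\mathbb ED^2\le\mathbb E|D|\le\beta$. The first term therefore has second moment at most $\beta^2+\beta/n\le\beta^2+\beta p$.

Put $Z=\zeta/\gamma$. By (4), $\mathbb EZ^2\lesssim d/(n\gamma^2)\le p$. Since $c^\star\ge\gamma$, (3) gives $|1/U-c^\star|\le\zeta$. Together with $U\le1/\gamma$, this yields
$$|1-U\,\mathrm{Cov}(f,\varphi)|\le3Z,\qquad U|c_f|\le Uc^\star\le1+Z.$$
Using also $|\mathrm{Cov}(f,D)|\le|c_f|\beta$, we obtain
$$\mathbb E(1-U\hat c_\varphi)^2\le9\mathbb EZ^2+\frac1{n\gamma^2}\lesssim p,$$
$$\mathbb E(U\hat c_D)^2\le\beta^2\,\mathbb E(1+Z)^2+\frac\beta{n\gamma^2}\lesssim\beta^2+\beta p.$$
The factor $D(y)-\bar D$ is independent of the first two batches and has second moment at most $4\beta$. Also $|\varphi(y)-\bar\varphi|\le1$. Each of the three terms thus has second moment $O(\beta^2+\beta p)=O(\beta^2+p^2)$. ∎

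**Proof of Proposition 1.** The expected cost is $\sum_\ell q_\ell\,O(\kappa2^\ell/p)=O(\kappa/p)$.

We have $\|\psi^{(\ell)}-\psi^{(\ell-1)}\|\le\mathrm{err}(\psi^{(\ell)})+\mathrm{err}(\psi^{(\ell-1)})$. Lemma 1 gives $\mathbb E\,\mathrm{err}(\psi^{(\ell)})^2\lesssim p_\ell^2$ for $\ell\ge1$. Applying Lemma 2 conditionally on the decoders,
$$\mathbb E\xi^2\lesssim\mathrm{err}(\psi)^2+\sum_{\ell\ge1}3^\ell4^{-\ell}p^2\lesssim\mathrm{err}(\psi)^2+p^2.$$
In particular $\xi$ is integrable, and $\mathbb E\xi=\sum_{\ell\ge1}\big(\mathbb E\psi^{(\ell)}_r-\mathbb E\psi_r^{(\ell-1)}\big)$. Since $\mathbb E\psi_r^{(\ell)}\to r$, the sum equals $r-\psi_r$. ∎

### A.2 Proof of Theorem 1

**Cost.** When Step 1 calls Decode, it costs $O(\kappa K/p)$. When Step 2 runs, it makes $O(Sp^2/\varepsilon^2)$ audits, because $p\ge\varepsilon$. These cost $O(\kappa Sp/\varepsilon^2)$ in expectation. In each regime the total is $O(\kappa G(\varepsilon))$.

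**Decoder errors.** Let $e_a=\mathrm{err}(\psi^a)$ and $\omega_a^\pi=\mathbb E\,\pi(a|x)$, and define $\Gamma=\max_{\pi\in\Pi}\sum_a\omega_a^\pi e_a^2$. If all $\psi^a\equiv0$, then $\Gamma=1=p^2$. Otherwise, integrating Lemma 1 gives $\mathbb E[e_a^2\mathbf 1\{e_a>p\}]\le5p^2e^{-d}$. Since $\omega^\pi\le C\omega^\mu$ and $C\le e^d$,
$$\mathbb E\Gamma\le p^2+C\sum_a\omega_a^\mu\,\mathbb E[e_a^2\mathbf 1\{e_a>p\}]\le6p^2.$$

**Bias estimates.** Given the decoders, let $b(\pi)=V(\pi)-\mathbb E_{d_0\times\pi}[\psi^a(y)]$, and let $M=\max_\pi|\hat b(\pi)-b(\pi)|$. We claim that $\mathbb EM\lesssim\varepsilon$.

If $K\le S$, then $p=\varepsilon$ and $M\le\max_\pi\sum_a\omega_a^\pi e_a\le\sqrt\Gamma$, so the claim holds.

Otherwise, condition on the decoders. By Proposition 1 and Assumption 1, $\frac\pi\mu\xi$ has mean $b(\pi)$ and second moment $O(C(p^2+\Gamma))$. Every group mean therefore has variance at most some $s^2\lesssim\varepsilon^2(1+\Gamma/p^2)$.

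The median is off by more than $4ts$ only if at least half the group means are. For $t\ge1$, Chebyshev's inequality and a union bound give
$$\Pr(M>4ts)\le|\Pi|\,2^B(16t^2)^{-B/2}\le t^{-3}.$$
The conditional mean of $M$ is thus at most $6s$. Averaging over the decoders proves the claim.

**Learning.** Condition on Steps 1 and 2. The losses are nonnegative. Given the past, $L_t(\pi)$ has mean $2-V(\pi)+b(\pi)-\hat b(\pi)$, and
$$\mathbb E\sum_\pi W_t(\pi)L_t(\pi)^2\le2\,\mathbb E\sum_a\frac{\sum_\pi W_t(\pi)\pi(a|x_t)^2}{P_t(a)}+8\le2C+8.$$
For nonnegative losses and any $T'\le T$, exponential weights satisfies
$$\sum_{t\le T'}\big(\langle W_t,L_t\rangle-L_t(\pi^\star)\big)\le\frac{\log|\Pi|}\lambda+\frac\lambda2\sum_{t\le T'}\langle W_t,L_t^2\rangle.$$
The first $T'$ rounds of Step 3 therefore have conditional regret at most $O(\sqrt{ST})+2TM$. This proves the first assertion.

For (a), replace $\varepsilon$ by a small constant multiple and take $T=\lceil S/\varepsilon^2\rceil$.

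For (b), stop after $T$ rounds in total. The regret is $O(\kappa G(\varepsilon)+\varepsilon T+\sqrt{ST})$. Balance $\varepsilon T$ against each of the three terms of $\kappa G(\varepsilon)$. If a balancing value exceeds 1, the corresponding bound exceeds $T$ and holds trivially. ∎

### A.3 Tools for the Lower Bounds

Both constructions use the following layout, with parameters $k$ and $\delta\le1/4$.

- Contexts $x=(h,i,\sigma)$ are uniform on $[H]\times[k]\times\{\pm1\}$.
- Actions are triples $a=(h,v,i)\in[H]\times[C]\times[k]$. The $k$ actions with a given $(h,v)$ form a *cell*.
- For $\mathbf v\in[C]^H$, the policy $\pi_{\mathbf v}$ plays $(h,v_h,i)$ at $(h,i,\sigma)$. These policies form $\Pi$, which has width $C$.
- $\mathcal F$ contains only $f=(1+\sigma)/2$.

Put $\alpha=8\gamma\le1/4$ and $J=\lceil e^{d/2}\rceil$. Our decoder classes have at most $6J$ members, so $\log(C|\mathcal F||\Psi|)\le d$ for large $c_0$.

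Draw $\theta_1,\dots,\theta_H$ independently. Each is $0$ with probability $1/2$ and otherwise uniform on $[C]$. Given $\theta$, each action in cell $(h,v)$ receives an independent bit $s_a$ of mean $\frac12+\delta\mathbf 1\{v=\theta_h\}$. Expectations below include the random choice of environment, so bounds on them imply worst-case bounds.

For an estimate $\hat\theta\in[C]^H$, define
$$\mathrm{miss}=\frac1H\sum_h\Pr\big(\theta_h\notin\{0,\hat\theta_h\}\big).$$
The next lemma is the usual best-arm argument (Auer et al., 2002; Mannor and Tsitsiklis, 2004).

**Lemma 3.** An algorithm that adaptively reveals at most $CH/(64\delta^2)$ bits in expectation, and has no other information about $\theta$, has $\mathrm{miss}\ge1/8$.

*Proof.* Let $P_{h,v}$ be the law of the transcript given $\theta_h=v$, and let $N_{h,v}$ count the revealed bits of cell $(h,v)$. The chain rule gives
$$\mathrm{KL}(P_{h,0}\|P_{h,v})\le-\tfrac12\log(1-4\delta^2)\,\mathbb E[N_{h,v}\mid\theta_h=0]\le8\delta^2\,\mathbb EN_{h,v}.$$
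By the inequalities of Pinsker and Jensen,
$$\frac1{CH}\sum_{h,v}P_{h,v}(\hat\theta_h=v)\le\frac1C+\sqrt{\frac{4\delta^2}{CH}\sum_{h,v}\mathbb EN_{h,v}}\le\frac34.$$
Since $\Pr(\theta_h\ne0)=1/2$, the claim follows. ∎

We represent the feedback of each action by a *tape*. A tape has one *free entry* and two infinite lists, one for each value of $\sigma$. Depending on $(x,a)$, a play reads either the free entry or the next entry of list $\sigma$. We call the latter a *paid play*. Given $\theta$ and all the bits, the tapes are independent, and the law of tape $a$ is a known function of $s_a$.

The *prefix* of a tape consists of the first $m$ entries of both lists. The tapes are *$(m,\tau)$-hiding* if two conditions hold:

- The law of the free entry does not depend on $s_a$.
- Given any value of the free entry, the laws of the prefix under $s_a=0$ and $s_a=1$ are within total variation distance $\tau\le1$.

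**Lemma 4.** Suppose the tapes are $(m,\tau)$-hiding. A learner that makes $A$ paid plays, on $A'$ distinct actions, can be simulated exactly while revealing at most $\mathbb EA/(m+1)+\tau\,\mathbb EA'$ bits in expectation.

*Proof.* Draw each free entry without revealing the bit. Given that entry, the two prefix laws can be written as $(1-\tau)P+\tau P_0$ and $(1-\tau)P+\tau P_1$.

At the first paid play of $a$, toss a fresh coin with heads probability $\tau$. On tails, draw the prefix from $P$. On heads, reveal $s_a$ and draw the prefix from $P_{s_a}$. At paid play $m+1$, reveal $s_a$ and draw the rest of the tape from its conditional law given $s_a$, the free entry and the prefix.

Each tape has the correct law given its bit. The expected number of heads is $\tau\,\mathbb EA'$, and at most $A/(m+1)$ actions reach paid play $m+1$. ∎

We verify the hiding property by the second-moment method for mixtures (Ingster and Suslina, 2003).

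### A.4 Proof of Theorem 2

First suppose $K\ge4096S$. Set
$$\delta=\max\{192\varepsilon,\ 16\sqrt{S/K}\},\qquad p=32\varepsilon/\delta,\qquad k=\lceil128\log C/\delta^2\rceil.$$
Then $\delta\le1/4$ and $p\le1/6$. The number of actions is $CHk\le256S/\delta^2\le K$.

**Environment.** Let $\nu$ be the law of independent bits $y^0\sim\mathrm{Bernoulli}(1/4)$ and $y^1,\dots,y^J\sim\mathrm{Bernoulli}(p)$. Let $\Psi$ consist of the functions $\phi^j(y)=\max\{y^0,y^j\}$, for $0\le j\le J$, and their complements.

Set $j_a=0$ if $s_a=0$. Otherwise draw $j_a$ uniformly from $[J]$, independently across actions. Define
$$\rho_a=\nu(\phi^{j_a}=1)=\tfrac14+\tfrac34ps_a,\qquad R(x,a)=(1+\sigma\alpha)\rho_a,\qquad Q_{a,r}=\nu(\,\cdot\mid\phi^{j_a}=r).$$
The decoder $\phi^{j_a}$ is perfect, $\mathrm{Cov}(f,R)=\alpha\rho_a/2\ge\gamma$, and $\rho_a\le3/8$. Every such environment is therefore in $\mathcal P$.

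**Hiding.** All plays are paid, and the free entry is unused. Given $\sigma$, the feedback has density $1+\sigma\alpha$ with respect to $\nu$ on $\{\phi^{j_a}=1\}$, and constant density elsewhere. Hence $y^0$ has mean $(1+\sigma\alpha)/4$, whatever $j_a$ is.

Given $y^0$, the other coordinates are independent with mean $p$, with one exception. If $j_a\neq0$ and $y^0=0$, then coordinate $j_a$ has mean
$$p_\sigma=\frac{3p(1+\sigma\alpha)}{3-\sigma\alpha},\qquad|p_\sigma-p|\le2\alpha p.$$

Take $m=\lfloor\log J/(32\alpha^2p)\rfloor$. Let $\Lambda_j$ be the likelihood ratio of the prefix under $j_a=j$ against $j_a=0$. Under $j_a=0$ and given all the $y^0$ coordinates, the $\Lambda_j$ are independent with mean one. Thus $\mathbb E\Lambda_j\Lambda_{j'}=1$ for $j\ne j'$, while
$$\mathbb E\Lambda_j^2\le\Big(1+\frac{4\alpha^2p}{1-p}\Big)^{2m}\le e^{16\alpha^2pm}\le\sqrt J.$$
The $\chi^2$ divergence between the prefix laws for $s_a=1$ and $s_a=0$ is $\mathbb E(\frac1J\sum_j\Lambda_j)^2-1\le J^{-1/2}$. The tapes are therefore $(m,\tau)$-hiding with $\tau=J^{-1/4}$.

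**Suboptimality.** Since $d\ge c_0\log C$, we have $\tau A'\le\tau CHk\le CH/(128\delta^2)$. Suppose the learner uses at most $(m+1)CH/(128\delta^2)$ rounds in expectation, and write its output as $\pi_{\hat\theta}$. Lemmas 3 and 4 give $\mathrm{miss}\ge1/8$.

Let $\bar s_{h,v}$ be the average bit in cell $(h,v)$, so that
$$V(\pi_{\mathbf v})=\frac14+\frac{3p}{4H}\sum_h\bar s_{h,v_h}.$$
Hoeffding's lemma and the sub-Gaussian maximal inequality give
$$\mathbb E\max_v\big(\bar s_{h,v}-\mathbb E[\bar s_{h,v}|\theta]\big)\le\sqrt{\log C/(2k)}\le\delta/16.$$
Compare the output with the policy given by $v_h=\max\{\theta_h,1\}$. This yields
$$\mathbb E[V(\pi^\star)-V(\pi_{\hat\theta})]\ge\frac{3p}4\Big(\delta\cdot\mathrm{miss}-\frac\delta{16}\Big)\ge\frac{3p\delta}{64}>\varepsilon.$$
An $\varepsilon$-optimal learner therefore needs
$$n\ge\frac{(m+1)CH}{128\delta^2}\gtrsim\frac{\kappa CH}{p\delta^2}\asymp\frac{\kappa S}{\varepsilon\delta\log C}\asymp\frac{\kappa}{\log C}\min\Big\{\frac{\sqrt{KS}}\varepsilon,\frac S{\varepsilon^2}\Big\}.$$

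**Smaller action sets.** Suppose $K<4096S$. Along the sequence of pairs
$$(C',H')=(2,1),(3,1),\dots,(C,1),(C,2),\dots,(C,H),$$
the quantity $S'=C'H'\log C'$ grows by a factor of at most 3 at each step. Take the last pair with $4096S'\le K$, which exists because $K\ge c_0$. Then $S'\asymp K$. The construction for this pair lies in $\mathcal P$ and gives $n\gtrsim\kappa K/(\varepsilon\log C)$.

**The bandit term.** Take uniform contexts $(h,\sigma)$, actions $v\in[C]$, policies $(h,\sigma)\mapsto v_h$, feedback $y=r$ and $\Psi=\{y,1-y\}$. With $\delta=32\varepsilon$, let
$$R=\mathbf 1\{\sigma=1\}\big(\tfrac12+\delta\mathbf 1\{v=\theta_h\}\big).$$
Then $\rho_v\le3/8$ and $\mathrm{Cov}(f,R)=\rho_v/2\ge1/8$, so these problems are in $\mathcal P$.

Each round reveals at most one fresh bit from a cell, and Lemma 3 holds unchanged for infinite cells. With at most $CH/(64\delta^2)$ expected rounds, the suboptimality is $\frac\delta2\,\mathrm{miss}\ge2\varepsilon$. Hence $n\gtrsim S/(\varepsilon^2\log C)$. The larger of the two lower bounds is at least half their sum. ∎

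### A.5 Proof of Theorem 3

**Environment.** Use the layout of A.3 with $k\ge10$. A play of $(h,v,i)$ at a context $(h,i,\sigma)$ is a *home play*, and every other play is an *away play*. Set
$$R(x,a)=\begin{cases}\frac12+\delta\mathbf 1\{v=\theta_h\}&\text{at home},\\(1+\sigma\alpha)/3&\text{away}.\end{cases}$$
Then $\mathrm{Cov}(f,R)=(1-\frac1{Hk})\alpha/6\ge\gamma$ and $\rho_a\le\frac13+\frac5{12Hk}\le\frac38$. The function $R$ is determined by $\theta$, and $\Pi$ contains a globally optimal policy. Every away play has regret at least $1/12$.

Feedback lies in $\mathbb Z_3^J$. Let $\Psi$ consist of the indicators $\mathbf 1\{y^j=o\}$, for $j\in[J]$ and $o\in\mathbb Z_3$, and their complements. Each action draws an independent uniform pair $(j_a,o_a)$. Let $Q_{a,r}$ be the uniform law conditioned on $\mathbf 1\{y^{j_a}=o_a\}=r$. Assumptions 1–3 then hold.

**Hiding.** Let $s_a$ be the reward of the first home play of $a$, and let the free entry be its feedback. Away plays are paid. Take $m=\lfloor\log J/(2\alpha^2)\rfloor$.

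Fix $s_a$. Let $\Lambda_{j,o}$ be the density of the free entry and the prefix, given $(j_a,o_a)=(j,o)$, relative to the uniform law. It depends only on the $j$th coordinates, so $\mathbb E\Lambda_{j,o}\Lambda_{j',o'}=1$ for $j\ne j'$. For $j=j'$, Cauchy–Schwarz bounds this expectation by
$$\mathbb E\Lambda_{j,o}^2\le3(1+\alpha^2/2)^{2m}\le3\sqrt J.$$
For either value of $s_a$, the mixture thus has $\chi^2$ divergence at most $3J^{-1/2}$ from uniform. The two mixtures are within total variation distance $\tau=2J^{-1/4}$.

Both mixtures are invariant under adding one fixed vector to all entries. The free entry is therefore uniform, and the conditional distance between the prefix laws is the same for all its values. Hence the tapes are $(m,\tau)$-hiding.

Since $d\ge c_0\log(1/\gamma)$, we have $\tau\le1/(m+1)$. The simulation in Lemma 4 then reveals at most $2\,\mathbb EA/(m+1)$ bits. Put
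$$A_0=\frac{(m+1)CH}{128\delta^2}\asymp\frac{\kappa CH}{\delta^2}.$$

**Claim.** Let $n\ge H$ and $k=\lceil2^{14}n^2/H\rceil$, so that there are at most $2^{15}Cn^2$ actions. If a learner uses at most $n$ rounds and at most $A_0$ away plays in expectation, then its output has expected suboptimality at least $\delta/16$.

To prove the claim, draw $(i,\sigma)$ uniformly for each $h$, and draw an action from $\hat\pi(\cdot|h,i,\sigma)$. Let $\hat\theta_h$ be its middle coordinate. The expected suboptimality is at least $\delta\cdot\mathrm{miss}$.

Abort the learner, with an arbitrary output, if it is about to exceed $32n$ rounds or if a context pair $(h,i)$ recurs. This has probability at most
$$\frac1{32}+\frac{(32n)^2}{2Hk}\le\frac1{16}.$$
The aborted learner makes at most one home play of each action, so the tapes describe its interaction exactly. Lemmas 3 and 4 give it $\mathrm{miss}\ge1/8$. The original learner therefore has $\mathrm{miss}\ge1/16$, which proves the claim.

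**Part (a).** Take $\delta=32\varepsilon$ and $n=\kappa S/\varepsilon^2$. By the claim, an $\varepsilon$-optimal learner needs more than $\min\{n,A_0\}\gtrsim\kappa S/(\varepsilon^2\log C)$ rounds in expectation.

**Part (b).** Take $n=T$ and $\delta=\frac18(\kappa CH/T)^{1/3}\le\frac14$. Let $\hat\pi$ be the policy used in a uniformly random round. Its expected suboptimality is the regret divided by $T$.

If $\mathbb EA\le A_0$, the claim gives regret at least $\delta T/16$. Otherwise the away plays give regret at least $A_0/12$, since no play has negative regret. Both quantities are of order $(\kappa CH)^{1/3}T^{2/3}$.

**Part (c).** Take $C=2$, $H=1$, $k=\lfloor K/2\rfloor$ and $\delta=1/4$. For distinct rounds $t$ and $t'$, independence gives
$$\Pr(t\text{ is a home play and }a_{t'}=a_t)\le\sum_a\frac1k\Pr(a_{t'}=a)=\frac1k.$$
With probability at least $1-n^2/k$, no such pair of rounds exists. This event depends only on the contexts and actions, which are independent of the environment's hidden parameters.

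On this event, every home feedback is uniform and independent of all other feedback, and the law of the away feedback does not involve $\theta$. For every $\theta$, the data are therefore within total variation distance $n^2/k$ of one fixed law. Define $\hat\theta$ as in the claim. Lemma 3, with no bits revealed, gives $\mathrm{miss}\ge\frac18-n^2/k$. If $n^2\le k/16$, the expected suboptimality is at least $1/64$. ∎

**Remark 1 (The gap $\Delta_{\mathcal F}$ does not suffice).** In this construction, replace $\mathbb Z_3$ by $\mathbb Z_q$ and the away reward by $(1+\sigma\alpha)/q$, with $q\ge3$, $\alpha=1/4$ and $Hk\ge q$. Then $\rho_a\le2/q$ and $\mathrm{Cov}(f,R)\ge0.45\alpha/q$, so $\Delta_{\mathcal F}\ge1/20$.

The second-moment bound becomes $q(1+\alpha^2/(q-1))^{2m}$. We may thus take $m=\lfloor(q-1)\log J/(4\alpha^2)\rfloor$ and $\tau=\sqrt q\,J^{-1/4}$. If $d\ge c_0\log(Cq)$, then $\tau\le1/(m+1)$, and the $2qJ$ decoders satisfy $\log(C|\Psi|)\le d$.

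For large $K$, the proof of part (a) now gives $n\gtrsim q\,d\,CH/\varepsilon^2$. Since $q$ can be exponential in $d$, no bound that is independent of $K$ can be polynomial in $d$ and $1/\Delta_{\mathcal F}$.
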